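# Semantic Adversarial Data Augmentation Computes the Bayes Predictor in High-Dimensional Softmax Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial data augmentation trains on worst-case examples, with distances measured in the model's own feature space. We show that it can be exactly optimal on unseen domains that are not adversarial. Our setting is a softmax model with a known last layer, a linear feature map with a Gaussian prior, and sample size proportional to the dimension. The source may be any sub-Gaussian distribution. We average the softmax over Gaussian feature noise and match the transport penalties to leave-one-out uncertainty. The posterior mean is then, asymptotically, the only equilibrium of the procedure that satisfies a scale normalization. The resulting predictor is asymptotically Bayes-optimal on all sub-Gaussian covariate shifts at once. When quadratic forms of the source concentrate, a single explicit penalty suffices.

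We also prove a converse for an isotropic Gaussian source with fewer samples than dimensions and $m-1$ features for $m$ classes. Cross-entropy training with ridge never attains the optimum. Adversarial training in a fixed quadratic input metric can attain it only if a certain Fisher information matrix is isotropic.

## 1 Introduction

A classifier is often trained on one population and deployed on others, about which nothing is known in advance. For this setting, Volpi et al. [19] proposed the worst-case problem

$$\min_\theta\ \sup_P\ \big\{\mathbb E_P[\ell(\theta;(X,Y))]-\gamma D_\theta(P,P_0)\big\}. \tag{1}$$

Here $P_0$ is the source, and $D_\theta$ is a quadratic transport cost between the *learned features* of two populations. Their algorithm alternates between generating adversarial examples and training on them. In their digit experiments, this semantic cost did better than a pixel cost. They interpreted the method as a data-dependent regularizer, and asked for a quantitative understanding of it.

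A worst-case guarantee does not explain these findings. Real targets are not chosen adversarially, and the neighborhood in (1) is defined by the model being trained. It is therefore unclear what the fictitious examples represent, whether the learned metric matters, and how to set the penalty without seeing a target.

We answer these questions for linear features in high dimensions, under a Gaussian prior and with a smoothed softmax loss. At the right penalty, *the adversary undoes the overfitting*. It moves each example to the features that a model trained without that example would have given it. The posterior mean is stationary for the unregularized loss on these examples (Theorem 1). The resulting predictor is asymptotically as good, on every sub-Gaussian target, as any method that is told the target distribution (Theorem 2). For concentrated sources, the right penalty solves an equation involving no target information (Theorem 3). In the overparameterized Gaussian case, optimality forces our choice of loss and feature metric (Theorem 4).

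Theorems 1 and 2 require no independence, isotropy or approximate Gaussianity of the input coordinates. This generality comes from a central limit theorem for strongly log-concave measures along directions drawn from an arbitrary sub-Gaussian law (Lemma 2).

### Related work

Sinha et al. [16] study the penalized worst-case problem with a fixed input metric and certify robustness to small perturbations. Möllenhoff and Khan [12] view adversarial perturbation of *weights* as a relaxation of Bayesian inference. Our result is an asymptotic identity for perturbations of *data*.

The optimal error of high-dimensional generalized linear models with independent input coordinates is known [3], as is its multiclass analogue for Gaussian inputs [7]. Gaussian smoothing of the link is known to give calibrated predictions [6, 11]. The closest results to ours construct optimal losses by inverting a Moreau envelope [1, 2, 4]. For one feature and independent coordinates, the function $\Psi$ in (7) is the optimal objective of [1, 2]. We show that its loss and its penalty are both produced by semantic augmentation, and we remove the assumptions on the coordinates.

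The leave-one-out equations in Appendix A.3 are those of Opper and Winther [14], and they also underlie expectation propagation. They were derived by assuming that leave-one-out marginals are Gaussian. The rigorous treatments that we know of, such as [15, 17], use independent coordinates or an invariance of the design. Universality results such as [13] assume that projections of the data are nearly Gaussian. To our knowledge, exactness for arbitrary sub-Gaussian designs is new.

Lemma 2 is related to limit theorems for uniformly random projections [8]. Its proof iterates the Poincaré inequality, as in higher-order concentration [10]. The third-order case of its cumulant bound is familiar from stochastic localization [9].

## 2 Method

Fix known vectors $\theta_1,\dots,\theta_m\in\mathbb R^p$ whose differences span $\mathbb R^p$, and let

$$h(y\mid z)=\frac{\exp(\theta_y^\top z)}{\sum_j\exp(\theta_j^\top z)},\qquad L=\max_{j,k}\|\theta_j-\theta_k\|.$$

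The unknown feature map $W^\circ\in\mathbb R^{p\times d}$ has independent $N(0,1)$ entries. On every domain, the label of $x$ is drawn from $h(\cdot\mid W^\circ x)$. A *domain* is a law in the class

$$\mathcal P_\kappa=\big\{P:\ \mathbb E_P\exp\big(d\langle v,X\rangle^2/\kappa\big)\le2\ \text{ for all unit }v\in\mathbb R^d\big\},$$

where $\kappa$ is any fixed constant. Different domains may have singular covariances and disjoint supports.

**Assumption 1.** The inputs $X_1,\dots,X_n$ are i.i.d. from $P_0\in\mathcal P_\kappa$, almost surely nonzero, and independent of $W^\circ$. As $d\to\infty$, we have $\mathbb E\|X_1\|^2\to1$ and $n/d\to\alpha\in(0,\infty)$.

We identify a matrix $W$ with a vector $w\in\mathbb R^{pd}$, define $A_xw=Wx$, and put $A_i=A_{X_i}$. Matrix norms are Frobenius norms unless marked otherwise. Let $\langle\cdot\rangle$ denote posterior expectation, and let $M$ and $C$ be the posterior mean and covariance. The Bayes predictor is $\pi_{\rm B}(y\mid x)=\langle h(y\mid Wx)\rangle$.

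**Transport cost on the semantic space.** For a $p\times p$ matrix $V\succeq0$, write $f^V(z)=\mathbb Ef(z+V^{1/2}\xi)$ with $\xi\sim N(0,I)$. We use the loss $\ell_V(z,y)=-\log h^V(y\mid z)$, so that $\ell=\ell_0$ is the usual softmax loss. For $V\succ0$, moving $x$ to $x'$ with its label unchanged costs

$$\tfrac12(Wx-Wx')^\top V^{-1}(Wx-Wx').$$

This is the penalized cost of [19] in other coordinates. Indeed, replacing $W$ by $(\gamma V)^{-1/2}W$ and $\theta_y$ by $(\gamma V)^{1/2}\theta_y$ preserves the logits and turns $V^{-1}$ into $\gamma I$. For $W$ of full rank, the robust surrogate at $s=Wx$ is

$$\phi_V(s,y)=\max_z\big\{\ell_V(z,y)-\tfrac12(z-s)^\top V^{-1}(z-s)\big\}. \tag{2}$$

Because the same $V$ appears in the loss and the cost, the maximization is well behaved at every penalty.

**Lemma 1.** *Let $N=\nabla^2\ell_V(z,y)$. Then $\|\nabla\ell_V\|\le L$ and $0\prec N\preceq(V+L^{-2}I)^{-1}$. The maximizer $z$ in (2) is the unique solution of $s=z-V\nabla\ell_V(z,y)$, and*

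$$\nabla\phi_V(s,y)=\nabla\ell_V(z,y),\qquad N\preceq\nabla^2\phi_V(s,y)=(N^{-1}-V)^{-1}\preceq L^2I.$$

*These derivatives extend continuously to all $(s,V)$ with $V\succeq0$.*

Give example $i$ a penalty matrix $V_i\succ0$. At the model $W$, put

$$G_i=-\nabla\phi_{V_i}(WX_i,Y_i),\qquad X_i^\star=X_i-W^+V_iG_i,\qquad D=\sum_iG_iG_i^\top V_i, \tag{3}$$

where $W^+$ is the pseudoinverse. If $W$ has full rank, $X_i^\star$ is the worst-case input closest to $X_i$. Moreover, $-\sum_iG_iX_i^{\star\top}$ is the gradient of the augmented training loss $\sum_i\ell_{V_i}(WX_i^\star,Y_i)$ with the examples held fixed, as in the minimization phase of [19].

Call a data-dependent $W$ *regular* if its $p$ singular values, divided by $\sqrt d$, are bounded away from $0$ and $\infty$ in probability. A regular $W$ is an *equilibrium* if

$$\Big\|\sum_iG_iX_i^{\star\top}\Big\|=o_P(\sqrt d). \tag{4}$$

By convexity, it then minimizes the average augmented loss up to $o_P(1)$ on any ball of radius $O(\sqrt d)$. There is no weight decay in (4). An equilibrium is *balanced* if

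$$\|D-WW^\top\|=o_P(d). \tag{5}$$

This normalization can be checked from the training data. Its trace says that the average transport cost is $\|W\|^2/(2n)+o_P(1)$.

**Iterative procedure.** We alternate the two phases of [19], regenerating the examples in each round. We also add a term that only recombines the current $p$ features.

> **Algorithm 1: Balanced Adversarial Data Augmentation**
>
> Set $W=0$ and $\eta=(1+L^2\|\sum_iX_iX_i^\top\|_{\rm op})^{-1}$. Repeat $K$ times:
>
> 1. *Maximization.* Compute $G_i$, $X_i^\star$ and $D$ from (3).
> 2. *Minimization and rebalancing.* Update
>
> $$W\leftarrow W+\eta\sum_iG_iX_i^{\star\top}+\eta\,(D-WW^\top)W^{+\top}.\tag{6}$$

Substituting (3) gives, at any rank,

$$\sum_iG_iX_i^{\star\top}+(D-WW^\top)W^{+\top}=\sum_iG_iX_i^\top-W=-\nabla\Psi(W), \tag{7}$$

where $\Psi(W)=\sum_i\phi_{V_i}(WX_i,Y_i)+\frac12\|W\|^2$. Since $I\preceq\nabla^2\Psi\preceq\eta^{-1}I$, the iterates approach the minimizer of $\Psi$ at rate $(1-\eta)^K$. We will show that, for the right penalties, the two update terms in (6) vanish *separately* in the limit.

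**Ensembles for classification.** The heads $h^V$ form an ensemble sharing one feature map. For a test input $x$, we select a member by

$$\widehat V(x)=A_x\big(\nabla^2\Psi(W)\big)^{-1}A_x^\top,\qquad \widehat\pi(y\mid x)=h^{\widehat V(x)}(y\mid Wx). \tag{8}$$

## 3 Theoretical Results

We first identify the adversarial examples and the equilibrium. We then turn to unseen domains and to the choice of penalty. Proofs are in Appendix A.

### 3.1 Adaptive Data Augmentation as Cross-Validation

Let $M^{-i}$ and $C^{-i}$ be the posterior mean and covariance without example $i$, and put

$$z_i=M^{-i}X_i,\qquad S_i=A_iC^{-i}A_i^\top.$$

We call the penalties *matched* if they are uniformly bounded and $\frac1n\sum_i\|V_i-S_i\|\to0$ in probability. The choice $V_i=S_i$ qualifies with probability tending to one. Section 3.3 gives an explicit choice.

**Theorem 1.** *Let Assumption 1 hold, with matched penalties. A data-dependent $W$ is a balanced equilibrium if and only if*

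$$\|W-M\|=o_P(\sqrt d).$$

*The output of Algorithm 1 has this property whenever $K\to\infty$, however slowly. For any such $W$,*

$$\frac1n\sum_i\|WX_i^\star-M^{-i}X_i\|^2\to0\quad\text{in probability}. \tag{9}$$

*Furthermore, no fixed head with Lipschitz log-probabilities improves the average cross-entropy on the pairs $(WX_i^\star,Y_i)$ by more than $o_P(1)$.*

Since $\|M\|$ is of order $\sqrt d$, the relative error vanishes. Equation (9) says what the fictitious domain is: in feature space, it is the leave-one-out validation set.

The main tool is the following limit theorem. Its second conclusion holds in the Euclidean norm of the full space $\mathbb R^{pd}$.

**Lemma 2.** *Fix $b>0$ and $f\in C^1(\mathbb R^p)$, with $f$ and $\nabla f$ of polynomial growth. Let $\nu$ have density $e^{-U}$ on $\mathbb R^{pd}$ with $\nabla^2U\succeq I$. Let its mean satisfy $\|M_\nu\|^2\le bd$, and let $C_\nu$ be its covariance. Draw $X\sim P\in\mathcal P_\kappa$, and put $z=M_\nu X$ and $S=A_XC_\nu A_X^\top$. Then, uniformly in $\nu$ and $P$,*

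$$\mathbb E_\nu f(WX)=f^S(z)+o_P(1),\qquad \mathbb E_\nu[(w-M_\nu)f(WX)]=C_\nu A_X^\top\nabla f^S(z)+o_P(1).$$

Second moments of $X$ would not suffice. The lemma fails if $\nu$ is a product of identical non-Gaussian factors and $X$ is a random coordinate vector.

### 3.2 Optimality on Unseen Domains

**Theorem 2.** *Let Assumption 1 hold, with matched penalties, and let $W$ be a balanced equilibrium. The predictor (8) satisfies*

$$\sup_{P\in\mathcal P_\kappa}\ \mathbb E_{X\sim P}\big\|\widehat\pi(\cdot\mid X)-\pi_{\rm B}(\cdot\mid X)\big\|_1\to0\quad\text{in probability}.$$

For any loss with values in $[0,1]$, this distance bounds the excess posterior risk of acting optimally under $\widehat\pi$. So no method using the same labeled sample does asymptotically better on average over $W^\circ$, even with full knowledge of the target input distribution. The supremum is taken after the training data are drawn.

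### 3.3 Choosing the Penalty

For concentrated sources, all examples can share one penalty, as they do in (1). Let $\Sigma=d\,\mathbb E X_1X_1^\top$.

**Assumption 2.** The empirical spectral distribution of $\Sigma$ converges to a law $\mu$, and

$$\sup_{\|B\|_{\rm op}\le1}\mathbb E\big|X_1^\top BX_1-\operatorname{tr}(B\Sigma)/d\big|\to0.$$

The concentration condition and membership in $\mathcal P_\kappa$ both hold if $\sqrt d\,X_1$ is a centered $O(1)$-Lipschitz function of a standard Gaussian vector. This includes a Lipschitz generative network followed by a frozen Lipschitz feature extractor.

For $0\preceq V\preceq I$, draw $Z\sim N(0,I-V)$ and $Y\sim h^V(\cdot\mid Z)$. Define the Fisher information

$$J(V)=\mathbb E\,\nabla^2\ell_V(Z,Y)=\mathbb E\,\nabla\ell_V(Z,Y)\nabla\ell_V(Z,Y)^\top.$$

**Theorem 3.** *Under Assumptions 1 and 2, the equation*

$$V=\int\sigma\,\big(I+\alpha\sigma J(V)\big)^{-1}\mu(d\sigma) \tag{10}$$

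*has a unique solution $0\prec V_*\preceq I$, obtained by iterating from $V=I$. The constant penalties $V_i=V_*$ are matched.*

The correct penalty is therefore set by the learner's uncertainty about the source. It does not depend on the distance to the target.

## 4 Comparison with Ridge and Pixel-Space Training

We now allow another head, another quadratic cost, and weight decay $\lambda\ge0$. Let $\tilde h$ be any fixed head with positive probabilities such that $\nabla\log\tilde h$ is bounded and continuous. Assume that it uses all its features: no $v\ne0$ has $\partial_v\tilde h(y\mid\cdot)\equiv0$ for every $y$.

If $\Gamma\succeq0$ is the inverse metric on inputs, the first-order conditions of adversarial training are

$$\tilde G_i=\nabla\log\tilde h(Y_i\mid\tilde W\tilde X_i),\qquad \tilde X_i=X_i-\Gamma\tilde W^\top\tilde G_i,\qquad \sum_i\tilde G_i\tilde X_i^\top=\lambda\tilde W+o_P(\sqrt d). \tag{11}$$

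We consider two kinds of metric.

- A *semantic* metric has $\Gamma=\tilde W^+\tilde V\tilde W^{+\top}$ for a fixed $\tilde V\succeq0$.
- A *fixed* metric has $\Gamma$ deterministic with $\|\Gamma\|_{\rm op}=O(1/d)$, the scale at which features move by $O(1)$. This includes pixel-space training ($\Gamma\propto I$) and training without an adversary ($\Gamma=0$).

**Theorem 4.** *Let Assumption 1 hold with $P_0=N(0,I/d)$, $\alpha<1$ and $p=m-1$. Let $\tilde W$ be regular and satisfy (11), with a metric of either kind. Suppose that some function of $\tilde Wx$, which may depend on the data, converges to $\pi_{\rm B}$ in $L^1(P_0)$ in probability.*

*Then $\lambda=0$, and $\tilde h(\cdot\mid s)=h^{V_*}(\cdot\mid Bs)$ for an invertible $B$. For a semantic metric, $B\tilde VB^\top=V_*$. For a fixed metric, $\Gamma$ cannot be identically zero, and $J(V_*)$ must be a multiple of the identity.*

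Thus ridge is never exactly optimal here, whatever its strength and however the output is recalibrated. Fixed metrics fail whenever the semantic directions carry unequal information. For example, take $\theta_1=(1,0)$ and $\theta_{2},\theta_3=(0,\pm\epsilon)$ with $\epsilon$ small. Then $J(V_*)_{22}\le4\epsilon^2$, while $J(V_*)_{11}\ge J(I)_{11}$ stays bounded away from zero.

Theorem 4 does not quantify the gap, which can be numerically small in related models [2, 7].

## 5 Conclusions and Future Work

In the model studied here, semantic augmentation turns training examples into leave-one-out examples, and its data-dependent regularization reproduces the Gaussian prior. This is why one model can be optimal on all sub-Gaussian targets.

The results are asymptotic. They assume a linear trainable feature map, a correctly specified model and a common labeling rule across domains. We have not analyzed deep trainable features or the append-only schedule of [19]. Without Assumption 2, our matched penalties are defined through leave-one-out posteriors, and a direct way to compute them remains to be found.

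## A Proofs

We use the Brascamp–Lieb inequality [5]: under a density $e^{-U}$ with $\nabla^2U\succ0$,

$$\operatorname{Var}F\le\mathbb E\,\nabla F^\top(\nabla^2U)^{-1}\nabla F.$$

If $\nabla^2U\succeq I$, this gives the Poincaré inequality $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$. Applied to exponential tilts, it also shows that centered linear forms are sub-Gaussian. Every posterior below has $\nabla^2U\succeq I$.

Standard net arguments [18] give $\|\sum_iX_iX_i^\top\|_{\rm op}=O_P(1)$, and $P(\|X\|>R)\le e^{-d}$ for all $P\in\mathcal P_\kappa$ and some $R=R(\kappa)$. Conditioning on $\|X\|\le R$ changes the sample and the target by $o(1)$ in total variation. After enlarging $\kappa$, we therefore assume $\|X\|\le R$.

For an independent copy $X'$, we then have $\mathbb E\langle X,X'\rangle^{2k}=O(d^{-k})$ for each $k$. With $\varepsilon=\operatorname{sign}(X^\top BX)$, it follows that

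$$\mathbb E|X^\top BX|=\langle B,\mathbb E\,\varepsilon XX^\top\rangle\le\|B\|\big(\mathbb E\langle X,X'\rangle^2\big)^{1/2}=O(\|B\|/\sqrt d). \tag{12}$$

For arrays, write $a_i\simeq b_i$ if $\sum_i\|a_i-b_i\|^2=o_P(n)$. For vectors this implies $\sum_i(a_i-b_i)X_i^\top=o_P(\sqrt d)$. Bounded continuous functions preserve $\simeq$ on arrays whose mean square is $O_P(1)$.

### A.1 Proof of Lemma 1

We have $\|\nabla\ell\|\le L$ and $0\prec\nabla^2\ell\preceq L^2I$. Take expectations under $N(z,V)$ reweighted by $h(y\mid\cdot)$. Then $\nabla\ell_V=\mathbb E\nabla\ell$, and Brascamp–Lieb gives

$$N=\mathbb E\nabla^2\ell-\operatorname{Cov}(\nabla\ell)\succeq\mathbb E\big[(V+(\nabla^2\ell)^{-1})^{-1}\big]\succ0.$$

The first inequality extends to singular $V$ by continuity.

For the upper bound, write $h(y\mid s)=e^{-L^2\|s\|^2/2}\chi(s)$, where $\chi$ is log-convex. Completing the square expresses $h^V(y\mid z)$ as $\exp(-\frac12z^\top(V+L^{-2}I)^{-1}z)$ times an average of log-convex functions of $z$. Such an average is log-convex, which proves the bound.

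Hence (2) is strongly concave. For every $V\succeq0$, the map $z\mapsto z-V\nabla\ell_V(z,y)$ is proper and has invertible Jacobian $I-VN$. It is therefore a diffeomorphism, with inverse continuous in $(s,V)$. The envelope theorem and implicit differentiation give the formulas. ∎

### A.2 Proof of Lemma 2

Replace $w$ by $w-M_\nu$, and let $\psi(u)=\log\mathbb E_\nu e^{\langle u,w\rangle}$.

*Step 1: cumulants are bounded operators.* For a symmetric $k$-tensor $T$, define the Appell polynomial

$$q_T(w)=\big\langle T,\ \nabla_u^k\,e^{\langle u,w\rangle-\psi(u)}\big|_{u=0}\big\rangle.$$

For $k\ge1$, we have $\mathbb E_\nu q_T=0$ and $\partial_jq_T=k\,q_{T(e_j,\cdot)}$. Induction with the Poincaré inequality gives $\mathbb E_\nu q_T^2\le(k!)^2\|T\|^2$.

Put $\mathcal K_kT=\mathbb E_\nu[w\,q_T(w)]$. Since $C_\nu\preceq I$, this operator has norm at most $k!$, and its rank is at most $pd$. Near zero,

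$$\nabla\psi(u)=\sum_{k\ge1}\mathcal K_k(u^{\otimes k})/k!. \tag{13}$$

*Step 2: they are small along random inputs.* Fix a unit $t\in\mathbb R^p$ and let $T=(A_X^\top t)^{\otimes k}$. Then

$$\mathbb E\|\mathcal K_kT\|^2=\langle\mathcal K_k^\top\mathcal K_k,\ \mathbb E\,TT^\top\rangle\le(k!)^2\sqrt{pd}\,\big(\mathbb E\langle X,X'\rangle^{2k}\big)^{1/2}=O(d^{(1-k)/2}).$$

Since $p$ is fixed, all coefficients of the polynomial $t\mapsto\mathcal K_k(A_X^\top t)^{\otimes k}$ tend to zero in probability, for each $k\ge2$. Also $\mathbb E\|z\|^2\le\kappa b$. These bounds are uniform in $\nu$ and $P$.

*Step 3: conclusion.* It now suffices to treat deterministic sequences $(\nu,x)$ along which these coefficients vanish and $z$ is bounded. Take any unit vectors $v\in\mathbb R^{pd}$, which may depend on $x$. The pair $(\zeta,\omega)=(A_xw,\langle v,w\rangle)$ is uniformly sub-Gaussian. Along a subsequence, $z$ converges, and the pair converges in law together with its moment generating function.

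Apply $A_x$ and $v^\top$ to (13), at $u=A_x^\top t$. In the limit all Taylor coefficients of degree at least two vanish. By analyticity, the limiting $\zeta$ is Gaussian and

$$\mathbb E[\omega e^{t^\top\zeta}]=t^\top\mathbb E[\omega\zeta]\ \mathbb Ee^{t^\top\zeta}.$$

So $\mathbb E[\omega\mid\zeta]$ is the same as for a jointly Gaussian pair with this covariance. Gaussian integration by parts gives

$$\mathbb E[\omega f(z+\zeta)]=\mathbb E[\omega\zeta]^\top\,\mathbb E\nabla f(z+\zeta).$$

Before the limit, $\mathbb E[\omega\zeta]=A_xC_\nu v$. Uniform integrability yields both claims, and the second holds in norm because $v$ was arbitrary. ∎

### A.3 Leave-One-Out Estimates

Write $\ell_i=\ell(WX_i,Y_i)$, with $\nabla\ell_i$ its gradient in the feature argument. Removing one example from any posterior changes it little:

$$\|M-M^{-i}\|\le LR,\qquad\|C-C^{-i}\|\le2LR. \tag{14}$$

To see this, tilt the leave-one-out posterior by $e^{-t\ell_i}$ for $t\in[0,1]$. For a unit $v$ and a symmetric $B$,

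$$\tfrac d{dt}\langle v,M_t\rangle=-\operatorname{Cov}_t(\langle v,w\rangle,\ell_i),\qquad \tfrac d{dt}\langle B,C_t\rangle=-\operatorname{Cov}_t\big((w-M_t)^\top B(w-M_t),\ell_i\big).$$

By Poincaré, the variances of the linear form, the quadratic form and $\ell_i$ are at most $1$, $4\|B\|^2$ and $L^2R^2$. This proves (14).

Put $g_i=-\nabla\ell_{S_i}(z_i,Y_i)$ and $N_i=\nabla^2\ell_{S_i}(z_i,Y_i)$.

**Lemma 3.** *Under Assumption 1,*

$$\langle\nabla\ell_i\rangle\simeq-g_i,\qquad MX_i\simeq z_i+S_ig_i,$$

$$\operatorname{Cov}(w,\nabla\ell_i)\simeq C^{-i}A_i^\top N_i,\qquad CA_i^\top\simeq C^{-i}A_i^\top(I-N_iS_i).$$

*Proof.* The leave-one-out posterior is independent of $X_i$, and $\mathbb E\|M^{-i}\|^2\le pd$. The full posterior is its reweighting by $h(Y_i\mid WX_i)$. Let $h_y=h(y\mid\cdot)$ and $\bar f(z,V,y)=(fh_y)^V(z)/h_y^V(z)$. Applying Lemma 2 to $h_y$ and $fh_y$ gives

$$\langle f(WX_i)\rangle=\bar f(z_i,S_i,Y_i)+o_P(1), \tag{15}$$

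$$\operatorname{Cov}(w,f(WX_i))=C^{-i}A_i^\top\nabla_z\bar f(z_i,S_i,Y_i)+o_P(1).$$

Here the denominators are bounded below in probability, since $z_i=O_P(1)$ and $S_i\preceq R^2I$.

For $f=\nabla\ell(\cdot,y)$ we get $\bar f=\nabla\ell_V$. For $f(s)=s$ we get $\bar f=z-V\nabla\ell_V$. These give the four relations for each $i$. The errors are identically distributed, and they are bounded by constants because of (14) and Lemma 1. So their mean squares tend to zero. ∎

**Lemma 4.** *Let $F(z,V,y)$ be continuous, with $|F|=O(1+\|z\|)$ for bounded $V$. Then*

$$\frac1n\sum_i\Big[F(z_i,S_i,Y_i)-\sum_yh^{S_i}(y\mid z_i)F(z_i,S_i,y)\Big]\to0\quad\text{in probability}.$$

*Proof.* Call the summands $\xi_i$. They are exchangeable. They are also bounded in $L^4$, because $z_i$ is a conditional expectation of $W^\circ X_i$. So it suffices to show that $\mathbb E\xi_1\xi_2\to0$.

Let $\mathcal G$ be generated by all the data except $Y_2$. By (12) and (14), deleting example 2 changes $(z_1,S_1)$ by $o_P(1)$. Hence $\xi_1$ is within $o(1)$, in $L^2$, of a $\mathcal G$-measurable variable. By Lemma 2, $\mathbb P(Y_2=y\mid\mathcal G)=h^{S_2}(y\mid z_2)+o_P(1)$. Thus $\mathbb E[\xi_2\mid\mathcal G]\to0$ in $L^2$. ∎

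Finally, integration by parts under the posterior gives the exact identities

$$M=-\sum_i\langle\nabla\ell_i\rangle X_i^\top,\qquad I=C+\sum_i\operatorname{Cov}(w,\nabla\ell_i)A_i. \tag{16}$$

### A.4 Proof of Theorem 1

Suppose first that $\|W-M\|=o_P(\sqrt d)$.

*Step 1: the adversarial examples.* Lemma 3 gives $WX_i\simeq z_i+S_ig_i$. By Lemma 1, the maximizer in (2) at $s=z_i+S_ig_i$ and $V=S_i$ is exactly $z_i$. Put $\Lambda_i=\nabla^2\phi_{V_i}(WX_i,Y_i)$. Since the penalties are matched, continuity gives

$$G_i\simeq g_i,\qquad WX_i-V_iG_i\simeq z_i,\qquad \Lambda_i\simeq(I-N_iS_i)^{-1}N_i. \tag{17}$$

The first identity in (16) now becomes

$$\sum_iG_iX_i^\top=W+o_P(\sqrt d). \tag{18}$$

*Step 2: the covariance.* By Lemma 3 and (17), $\operatorname{Cov}(w,\nabla\ell_i)=CA_i^\top\Lambda_i+e_i$ with $e_i\simeq0$. The second identity in (16) reads $C\,\nabla^2\Psi(W)=I-\sum_ie_iA_i$. We have

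$$\Big\|\sum_ie_iA_i\Big\|^2\le\Big\|\sum_iX_iX_i^\top\Big\|_{\rm op}\sum_i\|e_i\|^2=o_P(d).$$

So $\widehat C=(\nabla^2\Psi(W))^{-1}$ satisfies

$$\|C-\widehat C\|=o_P(\sqrt d). \tag{19}$$

*Step 3: regularity.* View a $pd\times pd$ matrix as a $p\times p$ array of $d\times d$ blocks, and let $\tau$ replace each block by its trace divided by $d$. Then $\|\tau(B)\|\le\|B\|/\sqrt d$. Also,

$$MM^\top/d+\tau(C)=\mathbb E[W^\circ W^{\circ\top}/d\mid\text{data}]\to I.$$

Since $I-\widehat C\succeq\eta\sum_iA_i^\top\Lambda_iA_i$, equation (19) gives

$$WW^\top/d\succeq\frac\eta d\sum_i\|X_i\|^2\Lambda_i-o_P(1)I.$$

The matrices $\Lambda_i$ are uniformly positive definite when $\|WX_i\|\le b$. The fraction of other indices is $O_P(b^{-2})$, while $\frac1n\sum_i\|X_i\|^2\to1$ and $\|X_i\|\le R$. Hence $W$ is regular. In particular $WX_i^\star=WX_i-V_iG_i$ with probability tending to one, and (17) proves (9).

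*Step 4: equilibrium.* Scores have conditional mean zero: $\sum_yh^V(y\mid z)\nabla\ell_V(z,y)=0$. Lemma 4 therefore gives $\sum_ig_iz_i^\top=o_P(d)$. Multiplying (18) by $W^\top$,

$$WW^\top=D+\sum_iG_i(WX_i-V_iG_i)^\top+o_P(d)=D+o_P(d).$$

This is (5). Together with (7), (18) and regularity, it gives (4).

For another head $\tilde h$, apply Lemma 4 to $F=\log h^V-\log\tilde h$. Its conditional mean is a Kullback–Leibler divergence, hence nonnegative. Since $F$ is Lipschitz in $(z,V)$, the conclusion transfers from $(z_i,S_i)$ to $(WX_i^\star,V_i)$.

*Step 5: the converse and the algorithm.* Taking $W=M$ in (18) shows that $\nabla\Psi(M)=o_P(\sqrt d)$. By (7), every balanced equilibrium $W$ also has $\nabla\Psi(W)=o_P(\sqrt d)$. Strong convexity gives $\|W-M\|=o_P(\sqrt d)$.

The same bound holds for the minimizer of $\Psi$. The output of Algorithm 1 is within $(1-\eta)^KO_P(\sqrt d)$ of that minimizer, and $1/\eta=O_P(1)$. ∎

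### A.5 Proof of Theorem 2

Condition on the data. Uniformly over $P\in\mathcal P_\kappa$, Lemma 2 gives

$$\pi_{\rm B}(\cdot\mid X)=h^{A_XCA_X^\top}(\cdot\mid MX)+o_P(1).$$

We also have $\mathbb E_P\|(W-M)X\|^2\le\kappa\|W-M\|^2/d$. Applying (12) to each block,

$$\mathbb E_P\|A_X(\widehat C-C)A_X^\top\|=O(\|\widehat C-C\|/\sqrt d).$$

Both bounds are $o_P(1)$, by Theorem 1 and (19). The function $h^V(y\mid z)$ is bounded and Lipschitz in $(z,V)$, and the result follows. ∎

### A.6 Proof of Theorem 3

*Step 1: uniqueness.* Let $\mathcal S(V)$ be the right side of (10). Along a path $V+tB$ with $B\succeq0$, the function $u=h^{V+tB}(y\mid\cdot)$ solves $\partial_tu=\frac12\Delta_Bu$, where $\Delta_B=\operatorname{tr}(B\nabla^2)$. Direct differentiation gives

$$\big(\partial_t-\tfrac12\Delta_B\big)\frac{\nabla u\nabla u^\top}u=-u\,NBN,\qquad N=-\nabla^2\log u.$$

Sum over $y$ and average over $Z\sim N(0,I-V-tB)$ to obtain

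$$\tfrac d{dt}J(V+tB)=-\mathbb E[NBN].$$

So $J$ is decreasing and $\mathcal S$ is increasing in the semidefinite order. Since $\int\sigma\,d\mu=1$ and $J\preceq L^2I$, the iterates from $I$ decrease to a fixed point, and every fixed point is positive definite.

By Lemma 1, $\frac d{dt}[tJ(tV)]=\mathbb E[N-N(tV)N]\succeq0$. For $0<t<1$, it follows that $J(tV)\preceq J(V)/t$, and hence $\mathcal S(tV)\succ t\mathcal S(V)$.

Let $V,V'$ be fixed points, and let $t\le1$ be maximal with $tV\preceq V'$. If $t<1$, then $V'\succeq\mathcal S(tV)\succ tV$, contradicting maximality. So $V\preceq V'$, and by symmetry $V=V'$.

*Step 2: equations for the posterior.* Put $\mathcal V_k=\tau((I\otimes\Sigma^k)C)$. Assumption 2 and (14) give

$$A_{\Sigma^kX_i}C^{-i}A_i^\top\simeq\mathcal V_{k+1}.$$

In particular, $S_i\simeq\mathcal V_1$. Insert Lemma 3 into the second identity of (16), multiply on the left by $I\otimes\Sigma^k$, and apply $\tau$. This yields

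$$\Big(\int\sigma^kd\mu\Big)I=\mathcal V_k+\alpha\,\mathcal V_{k+1}\,\frac1n\sum_iN_i+o_P(1). \tag{20}$$

Next, $\|X_1\|\to1$ and $\langle X_1,X_2\rangle\to0$ in probability. As $W^\circ$ is Gaussian, a second-moment calculation gives $\frac1n\sum_ie^{\mathrm it^\top W^\circ X_i}\to e^{-\|t\|^2/2}$ in $L^2$. Take conditional expectations given the data, and then apply (15) and Lemma 4. We obtain

$$e^{-t^\top\mathcal V_1t/2}\,\frac1n\sum_ie^{\mathrm it^\top z_i}\to e^{-\|t\|^2/2}. \tag{21}$$

*Step 3: the limit.* Take any subsequence along which the $\mathcal V_k$ and the empirical law of the $z_i$ converge jointly in distribution. Let $V$ be the limit of $\mathcal V_1$, which may be random. By (21), the limiting empirical law is $N(0,I-V)$. By Lemma 4, $\frac1n\sum_iN_i$ has limit $J(V)$.

The limits of the $\mathcal V_k$ are the moments of a matrix-valued measure $\mathcal V$ on $[0,\kappa]$. Since polynomials are dense, (20) gives

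$$\mu(d\sigma)I=\mathcal V(d\sigma)\big(I+\alpha\sigma J(V)\big).$$

Thus $V=\int\sigma\,\mathcal V(d\sigma)=\mathcal S(V)$, and so $V=V_*$. This proves $S_i\simeq V_*$. ∎

### A.7 Proof of Theorem 4

Write $V=V_*$, $H=\alpha J(V)$ and $g=-\nabla\ell_V$. Here $\mu=\delta_1$, so $Q:=HV=I-V\succ0$. By Appendix A.6 and Lemma 4, the empirical law of $(z_i,Y_i)$ converges to a law of full support. Also $\frac1d\sum_ig_ig_i^\top\to H$, and (5) gives $MM^\top/d\to Q$.

*Step 1: the features agree.* On the source, $\pi_{\rm B}=h^V(\cdot\mid MX)+o_P(1)$. The map $z\mapsto h^V(\cdot\mid z)$ is injective, because $\sum_y\theta_yh^V(y\mid z)$ is the gradient of a strictly convex function. The hypothesis then forces two conditionally independent copies of $MX$, given $\tilde WX$ and the data, to be close. These vectors are Gaussian, so

$$\min_B\|B\tilde W-M\|=o_P(\sqrt d).$$

We will also use rotation invariance when $\Gamma$ is fixed. It gives $M\Gamma M^\top=(\operatorname{tr}\Gamma)Q+o_P(1)$. Hence

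$$d\,M\Gamma=(\operatorname{tr}\Gamma)M+\Pi+o_P(\sqrt d),$$

where $\Pi$ is the part of $d\,M\Gamma$ orthogonal to the rows of $M$. By (16), those rows lie in $E=\operatorname{span}(X_1,\dots,X_n)$. Given $M$, the space $E$ is uniform among the $n$-dimensional spaces containing them. So the projection $P_\perp$ onto $E^\perp$ satisfies

$$\Pi P_\perp\Pi^\top=(1-\alpha)\Pi\Pi^\top+o_P(d). \tag{22}$$

Fix a sequence of realizations along which all these estimates hold deterministically. Pass to a subsequence on which $\operatorname{tr}\Gamma$ and the bounded $p\times p$ matrices below converge. By regularity, the limit $B$ is invertible. Set

$$\bar W=B\tilde W,\qquad\bar h(\cdot\mid s)=\tilde h(\cdot\mid B^{-1}s),\qquad\bar G_i=B^{-\top}\tilde G_i.$$

Let $\bar H=\lim\frac1d\sum_i\bar G_i\bar G_i^\top$ and $\bar V=\lim\bar W\Gamma\bar W^\top$. Then $\bar V=B\tilde VB^\top$ for a semantic metric, and $\bar V=cQ$ with $c=\lim\operatorname{tr}\Gamma$ for a fixed one.

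*Step 2: a functional equation.* Equation (11) becomes

$$\sum_i\bar G_iX_i^\top=\lambda(BB^\top)^{-1}M+\bar H\,d\,M\Gamma+o(\sqrt d).$$

For a fixed metric, projecting onto $E^\perp$ and using (22) shows that $\bar H\Pi=o(\sqrt d)$. So for both kinds of metric,

$$\sum_i\bar G_iX_i^\top=\Omega M+o(\sqrt d),\qquad\Omega=\lambda(BB^\top)^{-1}+\bar H\bar VQ^{-1}. \tag{23}$$

The smallest singular value of the data matrix tends to $1-\sqrt\alpha>0$ [18]. Comparing (23) with (18) at $W=M$ therefore gives $\bar G_i\simeq\Omega g_i$. Consequently $\bar W\tilde X_i\simeq z_i+\Delta g_i$, where $\Delta=V-\bar V\Omega$. By continuity and full support,

$$\nabla\log\bar h\big(y\mid z+\Delta g(z,y)\big)=\Omega\,g(z,y)\qquad\text{for all }z,y. \tag{24}$$

Since $g$ is bounded, Brouwer's theorem shows that $z\mapsto z+\Delta g(z,y)$ is onto. Since $\bar h$ uses all its features, $\Omega$ is invertible.

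*Step 3: $\Omega=I$.* We can write $g(z,y)=\theta_y-\sum_jq_j(z,y)\theta_j$, with $q_j(z,y)=(h_jh_y)^V(z)/h_y^V(z)$.

Fix a class $k$, and write $z\to\infty_k$ when $\min_{j\ne k}(\theta_k-\theta_j)^\top z\to\infty$. This is possible because the $\theta_j$ are affinely independent. For $j\ne k$ and $\delta=\theta_j-\theta_k$, we have $h_j(s)=e^{\delta^\top s}h_k(s)$. As $z\to\infty_k$, dominated convergence gives

$$h_j^V(z)\sim q_j(z,k)\sim e^{\delta^\top z+\delta^\top V\delta/2},\qquad q_j(z,y)=O(e^{\delta^\top z}),\qquad g(z,y)\to\theta_y-\theta_k. \tag{25}$$

Given $s$, choose $z_y$ with $z_y+\Delta g(z_y,y)=s$. Then $z_y-s$ is bounded, and $z_k-s\to0$ as $s\to\infty_k$. The identity $\sum_y\nabla\bar h(y\mid s)=0$, together with (24) and affine independence, gives

$$\bar h(j\mid s)=\sum_y\bar h(y\mid s)\,q_j(z_y,y).$$

By (25), $\bar h(k\mid s)\to1$, so the term $y=k$ dominates. Thus

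$$\log\bar h(j\mid s)=\delta^\top s+\tfrac12\delta^\top V\delta+o(1)\qquad(s\to\infty_k). \tag{26}$$

On the other hand, (24) gives $\nabla\log\bar h(j\mid s)\to\Omega\delta$. Comparing (26) at $s$ and $s+v$, for fixed $v$, shows that $\Omega\delta=\delta$. The vectors $\delta$ span $\mathbb R^p$, so $\Omega=I$.

*Step 4: $\Delta=0$.* Now $\Delta=V-\bar V$ is symmetric, and (24) integrates to

$$\log\bar h\big(y\mid z+\Delta g(z,y)\big)=\log h^V(y\mid z)+\tfrac12g(z,y)^\top\Delta g(z,y).$$

The constant of integration is zero, as we see by letting $z\to\infty_y$.

Take $y=j$ and let $z\to\infty_k$. Equations (25) and (26) give $\delta^\top\Delta\delta=\frac12\delta^\top\Delta\delta$. So this quadratic form vanishes on every edge of the simplex with vertices $\theta_1,\dots,\theta_m$, and polarization gives $\Delta=0$.

Therefore $\bar V=V$, $\bar h=h^V$ and $\bar H=H$. Equation (23) becomes $I=\lambda(BB^\top)^{-1}+I$, so $\lambda=0$. For a semantic metric, $B\tilde VB^\top=V$. For a fixed metric, $cHV=V$, which forces $c>0$ and $H=I/c$. ∎
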